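# A 3/2 law for the Legendre–Clebsch condition of $C^{1,1}$ control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single-input control-affine system of class $C^{1,1}$, the Legendre–Clebsch condition of Angrisani and Rampazzo prescribes the sign of the adjoint vector on *some* element of a set-valued Lie bracket. We replace this bracket by second difference quotients, one for each scale, and determine over which range of scales a single multiplier must have the right sign.

Let the vector fields be $C^{1,1}$, with any number of inputs, and let the cost be locally Lipschitz. Consider a local $L^1$ minimizer whose control is almost everywhere interior. We prove that one multiplier serves all scales between $r$ and $s$, after integration in time and up to an error that vanishes with $s^3/r^2$. This is optimal: along any sequence of shrinking windows for which $s^3/r^2$ does not tend to zero, the statement fails for a free-endpoint problem in $\mathbb R^3$.

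We also exhibit a family of problems, all with the same set-valued brackets along the reference process, in which local optimality holds exactly when a positive parameter is at most $\pi/\log(3/2)$.

**Key words.** Legendre–Clebsch condition, nonsmooth optimal control, set-valued Lie brackets, singular arcs.

## 1. Introduction

### 1.1. The problem and the main result

This paper deals with Mayer problems

$$
(P)\qquad
\begin{cases}
\text{minimize }\Psi(x(T)),\\[1mm]
\dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad u(t)\in U\subseteq\mathbb R^m,\\[1mm]
x(0)=\hat x,\qquad x(T)\in\mathfrak T\subseteq\mathbb R^n .
\end{cases}
$$

A *process* $(u,x)$ consists of a control $u\in L^\infty([0,T],U)$ and its trajectory. It is *feasible* if $x(T)\in\mathfrak T$. A feasible process $(\bar u,\bar x)$ is a *local $L^1$ minimizer* if it minimizes the cost among the feasible processes with $\|x-\bar x\|_{C^0}+\|u-\bar u\|_1$ small. It is *singular* if $\bar u(t)\in\operatorname{int}U$ almost everywhere.

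For smooth data, a singular minimizer has an adjoint arc $p$ which satisfies the Maximum Principle together with the Goh and Legendre–Clebsch conditions [1, 8, 10, 11]. Write $[X,Y]=DY\,X-DX\,Y$. When $m=1$ and $g=g_1$, the condition of step 3 is

$$
\text{(LC3)}\qquad p(t)\cdot[g,[f,g]](\bar x(t))\ge0 .
$$

If $f$ and $g$ are only $C^{1,1}$, then $Z=[f,g]$ is only Lipschitz, and (LC3) has no classical meaning. The set-valued bracket of [15, 7] then takes the form

$$
[g,Z]_{\rm set}(x)=\partial^CZ(x)\,g(x)-Dg(x)Z(x),\tag{1.1}
$$

where $\partial^C$ is Clarke's generalized Jacobian. Continuing their work [3] on unbounded controls, Angrisani and Rampazzo [2] extend (LC3) as

$$
\text{(LC3)}_{\rm set}\qquad \max\big\{p(t)\cdot v:\ v\in[g,[f,g]]_{\rm set}(\bar x(t))\big\}\ge0\quad\text{a.e.}
$$

(The arXiv version of [2] prints both conditions with the opposite orientation. With a maximized Hamiltonian, the one above is correct. For $\dot x=u$, $\dot y=x^2$, $\Psi=y$, the zero process is optimal and $p\cdot[g,[f,g]]>0$. No theorem of [2] is used below.)

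Condition $\text{(LC3)}_{\rm set}$ constrains one unspecified element of the bracket. In particular, it says nothing when the bracket contains the origin. This raises the following question.

*On how much of the set-valued bracket can one multiplier be required to have the right sign?*

To answer it we introduce brackets $B_\xi$ at a finite scale $|\xi|$. They are second difference quotients of the drift along the flows of the controlled fields, and their cluster values as $\xi\to0$ lie in the set-valued bracket. Our answer, made precise in Theorems 2.3 and 2.4, is the following.

> For singular minimizers of $C^{1,1}$ systems, one multiplier can always be made to satisfy $p\cdot B_\xi\ge0$ on a shrinking window $r\le|\xi|\le s$, asymptotically and after integration in time, if and only if $s^{3/2}/r\to0$.

The positive half holds for every $m$, with the Lipschitz costs and general targets of [2], and it implies $\text{(LC3)}_{\rm set}$. The negative half shows that in general no multiplier serves all small scales, even at a unique global minimizer with free endpoint.

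The exponent has a simple explanation. With bounded controls, an excursion of amplitude $s$ from the reference trajectory lasts a time at least of order $s$. Its second order effect is therefore, in general, of size between $s^3$ and $s^2$. Excursions of a smaller amplitude $r$ can compete with it only if $r^2\gg s^3$.

In second order theory it is classical that the multiplier may depend on the critical direction; see [12], and [13] for nonsmooth data. For $C^2$ fields, however, (LC3) holds with a single multiplier. The closest precedent we know for the negative half is due to Bianchini and Kawski [5], who found needle variations of analytic systems that cannot be summed. Their obstruction is that the variations cannot be moved in time. Ours can be moved freely, and the obstruction lies in their amplitudes. The sequel [4] to [2] goes in another direction, that of controls which are not interior.

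Our proofs borrow three ideas: Goh's change of variables [8], variations with an increasing number of switchings [9], and the fixed point argument behind the set separation theorems of [14, 16].

### 1.2. Organization of the paper

Section 2 contains the two main theorems and an example with an exact optimality threshold. Section 3 relates the brackets $B_\xi$ to set-valued brackets. It also proves a separation lemma that needs variations only along a sequence of scales. The main theorems are proved in Section 4. In Section 5 we show that the time integral cannot be removed, and that the exponent $3/2$ also appears in a sufficient condition for one bounded input. An endpoint expansion is proved in the Appendix.

## 2. The main result

We work under the following hypothesis.

**(H)** *The fields $f,g_1,\dots,g_m$ are of class $C^{1,1}_{\rm loc}$ and $\Psi$ is locally Lipschitz. The process $(\bar u,\bar x)$ is a singular local $L^1$ minimizer of $(P)$, and $\mathfrak C$ is a QDQ-approximating multicone to $\mathfrak T$ at $\bar x(T)$.*

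The last notion is recalled in Section 3.1. If $\mathfrak T$ is a $C^1$ submanifold, $\mathfrak C$ may be taken to consist of its tangent space. For a cone $\mathcal T$ we write $\mathcal T^\perp=\{\zeta:\zeta\cdot v\le0\ \ \forall v\in\mathcal T\}$.

For $\xi\in\mathbb R^m$, put $g_\xi=\sum_i\xi^ig_i$, and let $F_t=f+g_{\bar u(t)}$. The flow of a field $X$ is denoted by $e^{\sigma X}$, and the pull-back of $Y$ by

$$
(e^{\sigma X})^*Y(x)=De^{\sigma X}(x)^{-1}\,Y(e^{\sigma X}(x)).
$$

**Definition 2.1 (Brackets at a finite scale).** For small $\xi\ne0$, set

$$
B_\xi(t)=\frac{2}{|\xi|^2}\Big(F_t+[g_\xi,F_t]-(e^{g_\xi})^*F_t\Big)(\bar x(t)).
$$

When $m=1$, one may replace $F_t$ by $f$ in this formula. If moreover the fields are $C^2$, then $B_\xi(t)\to[g,[f,g]](\bar x(t))$ as $\xi\to0$.

**Definition 2.2 (Multipliers and defect).** A *multiplier* is a pair $(p,\lambda)$, with $p$ absolutely continuous and $\lambda\ge0$, that satisfies the following conditions.

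- **i)** (Normalization) $|p(T)|+\lambda=1$.
- **ii)** (Adjoint equation) $\dot p=-p\,DF_t(\bar x(t))$ a.e.
- **iii)** (Transversality) $p(T)\in-\lambda\,\partial^C\Psi(\bar x(T))-\bigcup_{\mathcal T\in\mathfrak C}\mathcal T^\perp$.
- **iv)** (Maximization) $p(t)\cdot g_i(\bar x(t))=0$ for all $i$ and $t$.
- **v)** (Conditions of step 2) $p(t)\cdot[g_i,g_j](\bar x(t))=p(t)\cdot[f,g_i](\bar x(t))=0$ for all $i,j$ and $t$.

Its *Legendre–Clebsch defect* on the window $[r,s]$ is

$$
\mathcal D(p;r,s)=\sup\Big\{-\int_{t_1}^{t_2}p(t)\cdot B_\xi(t)\,dt:\ \ r\le|\xi|\le s,\ \ 0\le t_1\le t_2\le T\Big\}\ \ge0 .
$$

Since $\bar u$ is singular, **iv)** is equivalent to the maximization of the Hamiltonian.

**Theorem 2.3 (Legendre–Clebsch condition on a window of scales).** *Assume* (H), *and let $0<r_k\le s_k$ satisfy*

$$
s_k^3/r_k^2\to0.\tag{2.1}
$$

*Then there is a multiplier $(p,\lambda)$ such that $\mathcal D(p;r_k,s_k)\to0$ along a subsequence.*

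Note that (2.1) forces $s_k\to0$.

**Theorem 2.4 (The window cannot be enlarged).** *Let $0<r_k\le s_k\to0$, and suppose that (2.1) fails. Then there is a problem $(P)$ with*

$$
n=3,\quad m=1,\quad T=1,\quad U=[-1,1],\quad \mathfrak T=\mathbb R^3,
$$

*with $f\in C^{1,1}_{\rm loc}$, $g$ constant and $\Psi$ convex and piecewise linear, that has the following properties.*

- **a)** *The control $\bar u\equiv0$ is the only optimal control.*
- **b)** *There is $c>0$ such that, for infinitely many $k$, every multiplier relative to $\mathfrak C=\{\mathbb R^3\}$ satisfies*
$$
\min\Big\{\int_0^1p\cdot B_{r_k}\,dt,\ \int_0^1p\cdot B_{s_k}\,dt\Big\}\le-c .
$$

Let $\Delta(r,s)$ be the infimum of $\mathcal D(p;r,s)$ over all multipliers. Theorem 2.3 applies to every subsequence. Hence, for $0<r_k\le s_k\to0$, the two theorems give

$$
\Delta(r_k,s_k)\to0\ \text{ whenever (H) holds}\quad\Longleftrightarrow\quad s_k^{3/2}/r_k\to0 .
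$$

**Corollary 2.5.** *Assume* (H).

- **a)** *There is a multiplier such that, for each unit vector $\nu\in\mathbb R^m$,*
$$
\max\ p(t)\cdot[g_\nu,[F_t,g_\nu]]_{\rm set}(\bar x(t))\ge0\quad\text{a.e.}
$$
- **b)** *Suppose that, for each unit vector $\nu$, the function $B_{s\nu}$ has a weak-star limit $B^\nu$ in $L^\infty$ as $s\downarrow0$. Then there is a multiplier such that $p\cdot B^\nu\ge0$ a.e., for each $\nu$.*
- **c)** *If the multiplier is unique, then $\mathcal D(p;s,s)\to0$ as $s\downarrow0$.*

For $m=1$, part **a)** is $\text{(LC3)}_{\rm set}$. Part **b)** is already stronger for piecewise smooth systems. For instance, it excludes the zero process for $\dot x=u$, $\dot y=x|x|$, $\Psi=y$ with free endpoint, which $\text{(LC3)}_{\rm set}$ does not.

### 2.1. A simple example

Fix $a>0$ and put $\theta(x)=a\log\log(1/|x|)$. In $\mathbb R\times\mathbb C\times\mathbb R$, consider the problem

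$$
\begin{cases}
\text{minimize } z(1),\\
\dot x=u,\qquad \dot y=x^2e^{i\theta(x)},\qquad \dot z=x,\qquad |u|\le1,\\
(x,y,z)(0)=0,\qquad x(1)=0,\quad y(1)=0 .
\end{cases}\tag{2.2}
$$

The function $x^2e^{i\theta(x)}$ is set equal to $0$ at $x=0$ and is cut off smoothly for $|x|\ge1/4$. Its second derivative is $2e^{i\theta(x)}+o(1)$ as $x\to0$. Hence the drift is $C^{1,1}_{\rm loc}$, and $[g,[f,g]]_{\rm set}(0)$ is the disc of radius $2$ in the $y$-plane, whatever the value of $a$.

Take $\bar u\equiv0$, and let $\mathfrak C$ consist of the $z$-axis. Conditions **ii)**–**iv)** give $p_x\equiv0$ and $\dot p_x=-p_z=\lambda$. So the multipliers are exactly the pairs with $\lambda=0$ and $p\equiv(0,p_y,0)$, $|p_y|=1$. All of them satisfy $\text{(LC3)}_{\rm set}$.

**Proposition 2.6.** *For $a>0$, the zero process is a local $L^1$ minimizer of (2.2) if and only if*

$$
a\le\frac{\pi}{\log(3/2)} .
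$$

*Proof.* Here $B_\xi=(0,-2e^{i\theta(\xi)},0)$.

Suppose first that $a\log(3/2)>\pi$. Choose $\kappa\in(1,3/2)$ with $\pi<a\log\kappa\le2\pi$. As $\xi$ ranges over $[s^\kappa,s]$, the point $e^{i\theta(\xi)}$ covers an arc of length $a\log\kappa$. Every unit vector $p_y$ is within an angle $\pi-\frac12a\log\kappa<\pi/2$ of this arc. Thus

$$
\Delta(s^\kappa,s)\ge2\cos\big(\pi-\tfrac12a\log\kappa\big)>0
$$

for all small $s$. Since $s^{3-2\kappa}\to0$, Theorem 2.3 excludes local optimality.

Suppose now that $a\log(3/2)\le\pi$. Let $u\not\equiv0$ satisfy $x(1)=0$, and put $S=\max|x|\le\|u\|_1$. We show that $y(1)\neq0$ when $S$ is small. Set $Y=\log(1/S)$ and $\psi(x)=x^2\sin(\theta(x)-\theta(S))$, so that

$$
\operatorname{Im}\big(e^{-i\theta(S)}y(1)\big)=\int_0^1\psi(x(t))\,dt .
$$

For $S^{3/2}\le|x|\le S$ we have $0\le\theta(x)-\theta(S)\le\pi$, hence $\psi(x)\ge0$. The function $|x(\cdot)|$ crosses this range at least twice, with speed at most $1$. The corresponding times therefore contribute at least

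$$
2\int_{S^{3/2}}^S\psi(x)\,dx
=2S^3\int_0^{Y/2}e^{-3\sigma}\sin\Big(a\log\big(1+\tfrac\sigma Y\big)\Big)d\sigma
=\Big(\frac29+o(1)\Big)\frac{aS^3}{Y}
$$

as $S\to0$, by dominated convergence.

For $|x|=S^{3/2}e^{-\sigma}$ with $\sigma\ge0$, we have $0\le\theta(x)-\theta(S)\le\pi+2a\sigma/(3Y)$. Hence

$$
\psi(x)\ge-\frac{2aS^3}{3Y}\,\sigma e^{-2\sigma}\ge-\frac1{3e}\,\frac{aS^3}{Y}.
$$

Since $2/9>1/(3e)$, the integral of $\psi(x(t))$ is positive for small $S$. So the zero process is isolated among the feasible ones. ∎

## 3. Brackets at a finite scale and set separation

From now on, in the general arguments, we multiply the fields by a cutoff equal to $1$ near $\bar x([0,T])$. This changes neither $B_\xi$ for small $\xi$ nor the trajectories of controls $L^1$-close to $\bar u$. Gronwall's lemma gives $\|x-\bar x\|_{C^0}\le C\|u-\bar u\|_1$.

Let $\|Y\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $Y$. Since the $Dg_i$ are Lipschitz, the matrices $(De^{g_\xi})^{-1}$ are bounded and Lipschitz in $x$, uniformly for $|\xi|\le1$. For such $\xi$ we therefore have

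$$
\|(e^{g_\xi})^*Y\|_{\rm Lip}\le C\|Y\|_{\rm Lip},\qquad
\|(e^{g_\xi})^*Y-Y\|_\infty\le C|\xi|\,\|Y\|_{\rm Lip}.\tag{3.1}
$$

For $C^1$ fields, the variational equation gives

$$
\frac d{d\sigma}(e^{\sigma X})^*Y=(e^{\sigma X})^*[X,Y].\tag{3.2}
$$

**Lemma 3.1.** *One has $|B_\xi(t)|\le C$ for $0<|\xi|\le1$ and a.e. $t$. Moreover, for each unit vector $\nu$ and a.e. $t$,*

$$
\operatorname{dist}\big(B_{s\nu}(t),\,[g_\nu,[F_t,g_\nu]]_{\rm set}(\bar x(t))\big)\to0\qquad\text{as }s\downarrow0 .
$$

*Proof.* Put $g=g_\nu$, $Z=[F_t,g]$ and $x=\bar x(t)$. By (3.2),

$$
B_{s\nu}(t)=\frac2{s^2}\int_0^s\big((e^{\sigma g})^*Z-Z\big)(x)\,d\sigma .
$$

The bound follows from (3.1). The integrand equals

$$
Z(x+\sigma g(x))-Z(x)-\sigma Dg(x)Z(x)+O(\sigma^2).
$$

Apply the mean value theorem for $\partial^CZ$ and its upper semicontinuity [6, §2.6]. They show that the integrand lies within $o(\sigma)$ of $\sigma$ times the convex set (1.1). Since $2s^{-2}\int_0^s\sigma\,d\sigma=1$, the claim follows. ∎

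### 3.1. QDQ multicones and separation along a sequence of scales

Write $X=\bar x(T)$. We recall the notion of multicone associated with Quasi Differential Quotients [14, 2].

A *QDQ-approximating multicone* to $\mathfrak T$ at $X$ is a family $\mathfrak C=\{L\Gamma:L\in\Lambda\}$. Here $\Gamma\subseteq\mathbb R^d$ is a convex cone, and $\Lambda$ is a nonempty compact set of linear maps $\mathbb R^d\to\mathbb R^n$. It is required that, for every small $\delta>0$, there are continuous maps $L_\delta,h_\delta$ on $\{\gamma\in\Gamma:|\gamma|<\delta\}$ such that

$$
X+L_\delta(\gamma)\gamma+h_\delta(\gamma)\in\mathfrak T ,
$$

and that $\sup\operatorname{dist}(L_\delta,\Lambda)$ and $\delta^{-1}\sup|h_\delta|$ tend to $0$ with $\delta$.

Our variations will exist only for some values of $\delta$, so they need not define a QDQ. The following weaker property is enough.

**Definition 3.2.** A set $\mathcal G\subseteq\mathbb R^n$ is *jointly attainable* if the following holds for all $v_1,\dots,v_N\in\mathcal G$ and all $\varepsilon>0$. There are $\delta\in(0,\varepsilon)$ and an $L^1$-continuous family of controls $u_\alpha\in L^\infty([0,T],U)$, $\alpha\in[0,1]^N$, whose trajectories satisfy

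$$
\|u_\alpha-\bar u\|_1\le\varepsilon,\qquad
\Big|x_\alpha(T)-X-\delta\sum_c\alpha^cv_c\Big|\le\varepsilon\delta .\tag{3.3}
$$

By rescaling $\alpha$, $\delta$ and $\varepsilon$, the unit cube may be replaced by any cube $[0,R]^N$.

**Lemma 3.3.** *Assume* (H), *and let $\mathcal G$ be jointly attainable. Then there are $L\in\Lambda$, $\omega\in\partial^C\Psi(X)$, $\zeta\in(L\Gamma)^\perp$ and $\lambda\ge0$ such that $(\zeta,\lambda)\ne0$ and*

$$
(\zeta+\lambda\omega)\cdot v\ge0\qquad\forall v\in\mathcal G .
$$

*Proof.* Suppose the conclusion is false. Then, for each $(L,\omega)\in\Lambda\times\partial^C\Psi(X)$, no nonzero linear form on $\mathbb R^{n+1}$ is nonnegative on all the vectors

$$
(v,\omega\cdot v)\ \ (v\in\mathcal G),\qquad(-L\gamma,0)\ \ (\gamma\in\Gamma),\qquad(0,1).
$$

Hence finitely many of them positively span $\mathbb R^{n+1}$. This property persists for nearby $(L,\omega)$.

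By compactness, there are $v_1,\dots,v_N\in\mathcal G$, $\gamma_1,\dots,\gamma_{N'}\in\Gamma$ and a compact neighbourhood $\mathcal O$ of $\Lambda\times\partial^C\Psi(X)$ with the following property. For $(L,\omega)\in\mathcal O$, the linear map

$$
A_{L,\omega}(\alpha,\beta,\sigma)=\Big(\sum_c\alpha^cv_c-L\sum_j\beta^j\gamma_j,\ \ \omega\cdot\sum_c\alpha^cv_c+\sigma\Big)
$$

sends the nonnegative orthant onto $\mathbb R^{n+1}$.

*A continuous right inverse.* Let $A_0$ be one of these maps, and let $\mathbf 1=(1,\dots,1)$. Writing $-A_0\mathbf 1=A_0q'$ with $q'\ge0$, we find a vector $q_0=\mathbf 1+q'$ in $\ker A_0$ with positive entries. After multiplying $q_0$ by a large constant, the vector

$$
q=q_0+A^\top(AA^\top)^{-1}(z-Aq_0)
$$

is a nonnegative solution of $Aq=z$ for all $|z|\le2$ and all $A$ near $A_0$. A partition of unity now gives a cube $Q=[0,R]^{N+N'+1}$ and a continuous map

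$$
\Pi:\mathcal O\times\{|z|\le2\}\to Q,\qquad A_{L,\omega}\,\Pi(L,\omega,z)=z .
$$

*The fixed point.* Take $\delta$ and $u_\alpha$, $\alpha\in[0,R]^N$, as in (3.3). For $q=(\alpha,\beta,\sigma)\in Q$, put $\gamma=\delta\sum_j\beta^j\gamma_j$. Then $|\gamma|<C_0\delta$ for a constant $C_0$ independent of $\varepsilon$. Define

$$
L(q)=L_{C_0\delta}(\gamma),\qquad \Theta(q)=X+L(q)\gamma+h_{C_0\delta}(\gamma)\in\mathfrak T .
$$

Let $\tilde\Psi$ be a mollification of $\Psi$ of radius $\delta^2$, and set

$$
\omega(q)=\int_0^1D\tilde\Psi\big(X+t(x_\alpha(T)-X)\big)\,dt .
$$

Then $\Psi(x_\alpha(T))-\Psi(X)=\omega(q)\cdot(x_\alpha(T)-X)+O(\delta^2)$. Since $\partial^C\Psi$ is upper semicontinuous with convex values, $(L(q),\omega(q))\in\mathcal O$ for small $\varepsilon$. Moreover,

$$
\frac1\delta\Big(x_\alpha(T)-\Theta(q),\ \Psi(x_\alpha(T))-\Psi(X)+\delta\sigma\Big)=A_{L(q),\omega(q)}\,q+\mathcal E(q),
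$$

where $\mathcal E$ is continuous and $|\mathcal E|\le1$ for small $\varepsilon$.

By Brouwer's theorem, the map $q\mapsto\Pi\big(L(q),\omega(q),(0,-1)-\mathcal E(q)\big)$ has a fixed point in $Q$. At this point,

$$
x_\alpha(T)=\Theta(q)\in\mathfrak T,\qquad\Psi(x_\alpha(T))\le\Psi(X)-\delta .
$$

For small $\varepsilon$ this contradicts local minimality. ∎

## 4. Proof of Theorems 2.3 and 2.4

### 4.1. Variations

The proof of Theorem 2.3 has four steps.

1. We divide $[0,T]$ into cells of length $\tau_k$, where $s_k\ll\tau_k\ll r_k^2/s_k^2$.
2. On each cell we consider trapezoidal excursions with height in the window. Since $s_k\ll\tau_k$, their ramps are negligible.
3. We retain the directions produced by a positive proportion of the cells. Since $\tau_ks_k^2\ll r_k^2$, a single cell has a negligible effect, and these directions can be added.
4. Lemma 3.3 yields a multiplier, whose defect is then estimated cell by cell.

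Let $\Phi$ solve $\dot\Phi=-\Phi\,DF_t(\bar x(t))$ with $\Phi(T)=\mathrm{Id}$. The solutions of **ii)** are then $p(t)=p(T)\Phi(t)$. For $\mathbb R^m$-valued functions $w$ and $\phi$, put

$$
\mathcal Lw=\int_0^T\Phi(t)\,g_{w(t)}(\bar x(t))\,dt,
$$

$$
\mathcal Q(\phi)=\frac12\int_0^T\Phi(t)\Big([g_{\phi(t)},g_{\dot\phi(t)}](\bar x(t))-|\phi(t)|^2B_{\phi(t)}(t)\Big)dt .
$$

The last integrand is $0$ where $\phi=0$. We also write $|\xi\wedge\eta|=\sum_{i<j}|\xi^i\eta^j-\xi^j\eta^i|$. The next proposition is proved in the Appendix.

**Proposition 4.1.** *Let $(\bar u,\bar x)$ be any process of a system with compactly supported $C^{1,1}$ fields, and let $K_0>0$. Let $\phi$ be Lipschitz and $w$ measurable, with*

$$
\phi(0)=\phi(T)=0,\qquad|\phi|\le1,\qquad|\dot\phi|\le K_0,\qquad|w|\le K_0 .
$$

*Then $|\mathcal L\dot\phi|\le C\|\phi\|_1$, and the trajectory of $u=\bar u+\dot\phi+w$ satisfies*

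$$
\big|x(T)-\bar x(T)-\mathcal L(\dot\phi+w)-\mathcal Q(\phi)\big|
\le C\big(\|\phi\|_1+\|w\|_1\big)^2+C\int_0^T\big(|\phi\wedge w|+|\phi|\,|\phi\wedge\dot\phi|\big)dt .\tag{4.1}
$$

*The constant $C$ does not depend on $\phi$ or $w$.*

Now assume (H) and (2.1).

**First order variations.** Set

$$
\varrho(t)=\tfrac13\min\{1,\operatorname{dist}(\bar u(t),\mathbb R^m\setminus U)\}.
$$

This function is positive almost everywhere, and every control with $|u-\bar u|\le2\varrho$ takes values in $U$.

Let $E$ be the span of the vectors $\Phi(t)g_i(\bar x(t))$, over all $i$ and $t$. The map $v\mapsto\mathcal L(\varrho v)$ sends $L^\infty$ onto $E$. Indeed, a covector annihilating its range annihilates $\Phi g_i(\bar x)$ almost everywhere, and hence everywhere. So there is a linear map $\Sigma:E\to L^\infty$ with

$$
\mathcal L\Sigma v=v,\qquad|(\Sigma v)(t)|\le C|v|\,\varrho(t).\tag{4.2}
$$

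**Cells.** By (2.1) we can choose $\tau_k$, with $T/\tau_k$ an integer, such that

$$
s_k/\tau_k\to0,\qquad\tau_ks_k^2/r_k^2\to0.\tag{4.3}
$$

For instance, take $\tau_k\sim r_k/\sqrt{s_k}$, which tends to $0$. Divide $[0,T]$ into intervals of length $\tau_k$, called *cells*. For a cell $I=[t',t'']$ and $r_k\le|\xi|\le s_k$, define

$$
\phi_{I,\xi}(t)=\frac\xi{|\xi|}\min\Big\{|\xi|,\ \int_{t'}^t\varrho,\ \int_t^{t''}\varrho\Big\}\qquad(t\in I),
$$

and $\phi_{I,\xi}=0$ outside $I$. Then $|\dot\phi_{I,\xi}|\le\varrho$, and $\dot\phi_{I,\xi}$ is parallel to $\phi_{I,\xi}$. Hence

$$
\mathcal Q(\phi_{I,\xi})=-\tfrac12\tau_k|\xi|^2\,b(I,\xi),\qquad
b(I,\xi):=\frac1{\tau_k|\xi|^2}\int_I|\phi_{I,\xi}|^2\,\Phi B_{\phi_{I,\xi}}\,dt .\tag{4.4}
$$

By Lemma 3.1, $|b(I,\xi)|\le C_1$ for a constant $C_1$ independent of $k$.

Let $R_k$ be the set of times at which one of the two integrals of $\varrho$ above, taken in the cell containing that time, is less than $s_k$. Then $\int_{R_k}\varrho\le2s_kT/\tau_k\to0$. Since $\varrho>0$ almost everywhere, the measure $|R_k|$ tends to $0$. On $I\setminus R_k$ we have $\phi_{I,\xi}=\xi$, so

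$$
\Big|\int_I\Phi B_\xi\,dt-\tau_k\,b(I,\xi)\Big|\le C\,|I\cap R_k| .\tag{4.5}
$$

Call an open ball $D\subset\mathbb R^n$ *rational* if its centre and radius are rational. Let $\mu_k(D)$ be the total length of the cells $I$ such that $b(I,\xi)\in D$ for some $\xi$ with $r_k\le|\xi|\le s_k$. Passing to a subsequence, we may assume that $\mu_k(D)$ has a limit $\mu(D)$ for every rational ball. This is the subsequence in Theorem 2.3.

**Definition 4.2 (Variation generators).** Let

$$
V=\{v\in\mathbb R^n:\ \mu(D)>0\text{ for every rational ball }D\ni v\}.
$$

The set of *variation generators* is

$$
\mathcal G=E\ \cup\ \big\{\Phi(t)[g_i,g_j](\bar x(t)):\ t\in[0,T],\ i\ne j\big\}\ \cup\ (-V).
$$

### 4.2. Composing multiple variations

**Proposition 4.3.** *The set $\mathcal G$ is jointly attainable.*

*Proof.* Fix $v_1,\dots,v_N\in\mathcal G$, and assign each $v_c$ to one of the three sets in Definition 4.2 that contains it. Fix $\varepsilon'\in(0,1)$.

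For each $v_c$ assigned to $-V$, choose a rational ball $D_c\ni-v_c$ of diameter at most $\varepsilon'$. Let $\mu_*>0$ be smaller than all the numbers $\mu(D_c)$. Put

$$
\ell=\min\{\varepsilon',\mu_*/(4N)\},\qquad\delta=\ell\,r_k^2 .
$$

Below, $k$ is large and is dropped from the notation. Constants do not depend on $\varepsilon'$, $\ell$ or $k$. The symbol $o(\cdot)$ refers to $k\to\infty$ with $\varepsilon'$ and $\ell$ fixed, uniformly in $\alpha\in[0,1]^N$.

For each generator of the second or third kind we construct a function $\phi_c$. Different generators will use different cells.

*Goh generators.* Let $v_c=\Phi(t_c)[g_i,g_j](\bar x(t_c))$. Choose a nondegenerate interval $J_c\ni t_c$ on which $\Phi[g_i,g_j](\bar x)$ stays within $\varepsilon'$ of $v_c$.

The cells with $\int_I\varrho<4s$ contribute at most $4sT/\tau\to0$ to the integral of $\varrho$. Any single cell contributes at most $\tau$, while $\int_{J_c}\varrho>0$. So the number of cells $I\subset J_c$ with $\int_I\varrho\ge4s$ tends to infinity. Choose one for each Goh generator, all distinct.

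On this cell, let $\phi_c$ run once around the square with successive vertices

$$
0,\quad\sigma\mathbf e_i,\quad\sigma(\mathbf e_i+\mathbf e_j),\quad\sigma\mathbf e_j,\qquad\sigma=\sqrt{\alpha^c\delta}\le r,
$$

at speed $4\sigma\varrho/\int_I\varrho\le\varrho$. Here $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. The function $\frac12(\phi_c^i\dot\phi_c^j-\phi_c^j\dot\phi_c^i)$ is nonnegative and has integral $\alpha^c\delta$. Also $\int|\phi_c|^2\le2\tau\delta$. Therefore

$$
|\mathcal Q(\phi_c)-\alpha^c\delta v_c|\le\varepsilon'\delta+o(\delta),\qquad
\|\phi_c\|_1\le4\ell r,\qquad
\|\dot\phi_c\|_1=o(1),\qquad
\int|\phi_c|\,|\phi_c\wedge\dot\phi_c|=o(\delta).\tag{4.6}
$$

*Legendre–Clebsch generators.* Let $v_c\in-V$. Choose, one after another, unused cells $I_j$ and vectors $\xi_j$ in the window such that $b(I_j,\xi_j)\in D_c$. Put

$$
M_j=\tfrac12\tau|\xi_j|^2\in\big[\tfrac12\tau r^2,\ \tfrac12\tau s^2\big],
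$$

and stop as soon as $\sum_jM_j\ge\delta$.

This takes at most $2\ell/\tau+1$ cells. All generators together thus need at most $N(2\ell/\tau+1)\le\mu_*/\tau$ cells. At least $\mu_*/\tau$ cells are eligible for each $D_c$, so the choice is possible. By (4.3), each $M_j$ is $o(\delta)$, and hence $\sum_jM_j\le2\delta$.

We switch these excursions on one at a time:

$$
\phi_c=\sum_j\vartheta_j\,\phi_{I_j,\xi_j},\qquad
\vartheta_j=\min\Big\{1,\ \frac1{M_j}\Big(\alpha^c\delta-\sum_{i<j}M_i\Big)^+\Big\}.
$$

At most one $\vartheta_j$ lies in $(0,1)$. By Lemma 3.1, its cell contributes $O(\tau s^2)=o(\delta)$ to $\mathcal Q(\phi_c)$. By (4.4), each cell with $\vartheta_j=1$ contributes $-M_jb(I_j,\xi_j)$, which is within $\varepsilon'M_j$ of $M_jv_c$. The corresponding $M_j$ add up to $\alpha^c\delta+o(\delta)$. Furthermore,

$$
\|\phi_c\|_1\le\sum_j\tau|\xi_j|\le\frac2r\sum_jM_j\le4\ell r,\qquad
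\|\dot\phi_c\|_1\le\frac{2sT}\tau\to0,\qquad
|\phi_c\wedge\dot\phi_c|=0 .
$$

So (4.6) holds in this case too.

*First order generators and correction.* Let $\phi$ be the sum of the functions $\phi_c$. They live on different cells, so $|\dot\phi|\le\varrho$ and $\mathcal Q(\phi)=\sum_c\mathcal Q(\phi_c)$.

Let $v_E$ be the sum of the vectors $\alpha^cv_c$ over the generators assigned to $E$. Since $\mathcal L\dot\phi\in E$, we can set

$$
w=\Sigma\big(\delta v_E-\mathcal L\dot\phi\big),\qquad u_\alpha=\bar u+\dot\phi+w .
$$

Then $\mathcal L(\dot\phi+w)=\delta v_E$. By Proposition 4.1, (4.2) and (4.6), we have $|w|\le C\ell r\varrho\le\varrho$. Thus $u_\alpha$ takes values in $U$. It depends $L^1$-continuously on $\alpha$, and $\|u_\alpha-\bar u\|_1=o(1)$.

The right-hand side of (4.1) is at most $C\ell^2r^2+o(\delta)=C\ell\delta+o(\delta)$. Consequently,

$$
\Big|x_\alpha(T)-X-\delta\sum_c\alpha^cv_c\Big|\le C\varepsilon'\delta+o(\delta).
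$$

Taking $\varepsilon'$ small and then $k$ large gives (3.3), with $\delta<\varepsilon$. ∎

### 4.3. From the cells to the window

*Proof of Theorem 2.3.* Apply Lemma 3.3 to $\mathcal G$, and set $p(t)=-(\zeta+\lambda\omega)\Phi(t)$. If $\lambda=0$, then $p(T)=-\zeta\neq0$. So we can normalize $(p,\lambda)$ to satisfy **i)**, and **ii)**, **iii)** hold by construction.

We have $p(T)\cdot v\le0$ for all $v\in\mathcal G$. Since $E$ is a subspace, this gives **iv)**. By antisymmetry it also gives $p\cdot[g_i,g_j](\bar x)=0$. Differentiating **iv)** yields $p\cdot[F_t,g_i](\bar x)=0$ almost everywhere, and the rest of **v)** follows by continuity. Thus $(p,\lambda)$ is a multiplier, and $p(T)\cdot v\ge0$ for all $v\in V$.

Fix $\varepsilon>0$. The compact set

$$
\{v:\ |v|\le C_1,\ p(T)\cdot v\le-\varepsilon\}
$$

does not meet $V$. It is therefore covered by finitely many rational balls $D$ with $\mu(D)=0$. Let $\beta_k$ be the total length of the cells $I$ for which $p(T)\cdot b(I,\xi)\le-\varepsilon$ for some $\xi$ in the window. It follows that $\beta_k\to0$.

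An interval $[t_1,t_2]$ consists of whole cells and at most two fragments. Summing (4.5) over the whole cells, we obtain

$$
\int_{t_1}^{t_2}p\cdot B_\xi\,dt\ge-\varepsilon T-C\big(\beta_k+|R_k|+\tau_k\big)
\qquad\text{whenever } r_k\le|\xi|\le s_k .
$$

Hence $\limsup_k\mathcal D(p;r_k,s_k)\le\varepsilon T$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

*Proof of Corollary 2.5.* Condition (2.1) holds whenever $r_k=s_k\to0$. For the multiplier and subsequence given by Theorem 2.3, Fatou's lemma yields

$$
\int_{t_1}^{t_2}\limsup_k\,p\cdot B_{s_k\nu}\,dt\ge0
$$

on every interval. So the integrand is nonnegative almost everywhere, and **a)** follows from Lemma 3.1.

Passing to the weak-star limit in $\int_{t_1}^{t_2}p\cdot B_{s_k\nu}\,dt$ gives **b)**. If the multiplier is unique, every sequence $s_k\to0$ has a subsequence along which $\mathcal D(p;s_k,s_k)\to0$. This is **c)**. ∎

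### 4.4. Variations that cannot be composed

*Proof of Theorem 2.4.* Since (2.1) fails, there is $\varepsilon\in(0,1]$ such that $s_k^3\ge300\,\varepsilon r_k^2$ along a subsequence. Along it, $r_k/s_k\to0$. After passing to a further subsequence and relabelling, we may assume that

$$
s_k^3\ge300\,\varepsilon r_k^2,\qquad s_1\le1,\qquad8r_k\le s_k,\qquad20s_{k+1}\le r_k^2 .\tag{4.7}
$$

Take $\chi\in C_c^\infty((1/2,2))$ with $0\le\chi\le1$ and $\chi(1)=1$. Put

$$
\chi_1(x)=\sum_k\chi(|x|/s_k),\qquad\chi_2(x)=\sum_k\chi(|x|/r_k).
$$

By (4.7), all the terms in the two sums have disjoint supports. Consider the free-endpoint problem

$$
\begin{cases}
\text{minimize }\max\{y_1(1),y_2(1)\},\\
\dot x=u,\qquad|u|\le1,\\
\dot y_1=a_1(x):=x^2\big(1-2\chi_1(x)\big),\\
\dot y_2=a_2(x):=x^2\big(1-\chi_1(x)-(1+\varepsilon)\chi_2(x)\big),\\
(x,y_1,y_2)(0)=0 .
\end{cases}
$$

The functions $a_i$ are smooth away from $0$, with $|a_i'(x)|\le C|x|$ and $|a_i''|\le C$. So the drift is $C^{1,1}_{\rm loc}$.

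**a)** Let $u\not\equiv0$ and $S=\max|x|>0$. If $S\ge\sigma/2$, then $|x|$ spends a time at least $\sigma/4$ in $[\sigma/4,\sigma/2]$. The integral of $x^2$ over these times is at least $\sigma^3/64$. With the convention $r_0=\infty$, one of the following two cases occurs for some $k\ge1$.

*Case 1: $s_k/2\le S\le r_{k-1}/2$.* On $[-S,S]$ we have $a_2\ge-4\varepsilon r_k^2$. Also $a_2=x^2$ for $s_k/4\le|x|\le s_k/2$. By (4.7),

$$
y_2(1)\ge s_k^3/64-4\varepsilon r_k^2>0 .
$$

*Case 2: $r_k/2\le S\le s_k/2$.* On $[-S,S]$ we have $a_1\ge-4s_{k+1}^2$. Also $a_1=x^2$ for $r_k/4\le|x|\le r_k/2$. By (4.7),

$$
y_1(1)\ge r_k^3/64-4s_{k+1}^2>0 .
$$

In both cases the cost is positive, whereas $\bar u\equiv0$ has cost $0$.

**b)** The multipliers have the form $p\equiv-\lambda(0,\beta,1-\beta)$, with $\beta\in[0,1]$ and $\lambda\ge1/2$. Since $B_\xi=-2\xi^{-2}(0,a_1(\xi),a_2(\xi))$, we find

$$
p\cdot B_{s_k}=-2\lambda\beta,\qquad p\cdot B_{r_k}=2\lambda\big((1+\varepsilon)\beta-\varepsilon\big).
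$$

If $\beta\ge\varepsilon/3$, the first number is at most $-\varepsilon/3$. Otherwise the second one is. So **b)** holds with $c=\varepsilon/3$. ∎

## 5. Some possible generalizations

One might hope to improve Theorem 2.3 in two further ways: by making it pointwise in time, or by turning it into a sufficient condition. The first is impossible. The second can be done for variations of short duration, under additional assumptions.

### 5.1. The time integral cannot be removed

Take $\chi$ as in Section 4.4, and put $s_k=4^{-k}$ and $\psi_k(x)=x^2\chi(|x|/s_k)$. For a large constant $\Omega$, consider

$$
\begin{cases}
\text{minimize }z(1),\\
\dot y=1,\qquad\dot x=u,\qquad\dot z=x^2+2\sum_{k\ge1}\psi_k(x)\cos(\Omega y/s_k),\qquad|u|\le1,\\
(y,x,z)(0)=0,\qquad x(1)=0 .
\end{cases}
$$

The drift has first derivatives of size $O(|x|)$ and bounded second derivatives, so it is $C^{1,1}_{\rm loc}$. The $\psi_k$ have disjoint supports, and $s_k|\psi_k'(x)|\le Cx^2$. For a feasible process, integration by parts gives

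$$
\sum_k\Big|\int_0^1\psi_k(x(t))\cos(\Omega t/s_k)\,dt\Big|
\le\frac1\Omega\sum_k\int_0^1s_k|\psi_k'(x(t))|\,dt
\le\frac C\Omega\int_0^1x^2\,dt .
$$

For large $\Omega$ it follows that $z(1)\ge\frac12\int_0^1x^2\,dt$. So $\bar u\equiv0$ is optimal.

With $\mathfrak C$ consisting of the plane $\{x=0\}$, the only multiplier is $p\equiv(0,0,-\frac12)$, $\lambda=\frac12$. It satisfies

$$
p\cdot B_{s_k}(t)=1+2\cos(\Omega t/s_k).
$$

This is at most $-1/2$ on sets whose measures have a positive limit. Hence $\liminf_kp\cdot B_{s_k}(t)\le-1/2$ on a set of positive measure, although the multiplier is unique.

### 5.2. A partial converse

Theorem 2.3 concerns windows on which $r/s^{3/2}\to\infty$. When this ratio stays bounded, a strict pointwise version of the same inequality becomes sufficient.

**Theorem 5.1.** *Let $m=1$, let $U$ be bounded, and let $f,g\in C^{1,1}_{\rm loc}$. Let $(\bar u,\bar x)$ be a process, and let $\mathcal K\subset\mathbb R^n$ be a closed cone that contains none of the vectors $\pm\Phi(t)g(\bar x(t))$.*

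*Suppose there are $c,K>0$ such that, for every small $s>0$, some solution $p_s$ of the adjoint equation satisfies*

$$
|p_s(T)|=1,\qquad p_s\cdot g(\bar x)\equiv0,\qquad p_s(T)\cdot v\ge0\quad\forall v\in\mathcal K,
$$

$$
p_s(t)\cdot B_\xi(t)\ge c\qquad\text{for all }t\in[0,T]\text{ and }Ks^{3/2}\le|\xi|\le s .
$$

*Then there is $\tau>0$ with the following property. If a process $(u,x)$ has $u=\bar u$ outside an interval of length at most $\tau$, and $x(T)\in\bar x(T)+\mathcal K$, then $u=\bar u$ almost everywhere.*

For $\mathcal K=\{0\}$, the theorem says that each short subarc of $\bar x$ is the only trajectory joining its endpoints in the same time. For a linear cost and an affine target, let $\mathcal K$ be the cone of directions parallel to the target along which the cost does not increase. Under the hypotheses of the theorem, a feasible $\bar u$ is then strictly optimal among variations of short duration.

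*Proof.* Let $J$ be the interval on which $u$ may differ from $\bar u$, and let $d=\operatorname{diam}U$. Define $w$ to be the mean value of $u-\bar u$ on $J$, and $0$ outside $J$. Put

$$
\phi(t)=\int_0^t(u-\bar u-w),\qquad S=\max|\phi|,\qquad\eta=\|\phi\|_1+\|w\|_1 .
$$

Then $\phi$ is supported in $J$ and $|\dot\phi|\le2d$. Moreover $S\le C\tau$ and $\eta\le C\tau$. Since $m=1$, the integral on the right of (4.1) vanishes, and

$$
x(T)-\bar x(T)=\mathcal Lw+\mathcal L\dot\phi-\frac12\int_J\phi^2\,\Phi B_\phi\,dt+O(\eta^2).\tag{5.1}
$$

The vectors $\pm\Phi(t)g(\bar x(t))$ depend continuously on $t$ and stay at a positive distance from $\mathcal K$. For small $\tau$ the same lower bound, halved, holds for their mean values over $J$. Hence $\operatorname{dist}(\mathcal Lw,\mathcal K)\ge c_0\|w\|_1$, with $c_0>0$ independent of $J$.

The left-hand side of (5.1) lies in $\mathcal K$. So $c_0\|w\|_1\le C\|\phi\|_1+C\tau\eta$, and for small $\tau$ we get

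$$
\eta\le C\|\phi\|_1,\qquad\eta^2\le C\tau\int_J\phi^2\,dt .
$$

If $\phi\equiv0$, then $w\equiv0$ as well, and $u=\bar u$.

Otherwise, apply $p_S(T)$ to (5.1). This covector annihilates the range of $\mathcal L$. Splitting $J$ according to whether $|\phi|\ge KS^{3/2}$ or not, we obtain

$$
0\le-\frac c2\int_J\phi^2\,dt+C\tau K^2S^3+C\tau\int_J\phi^2\,dt .
$$

Since $|\dot\phi|\le2d$, we have $S^3\le6d\int_J\phi^2\,dt$. For small $\tau$ the right-hand side is therefore negative, a contradiction. ∎

## 6. Appendix

*Proof of Proposition 4.1.* We have $\frac d{dt}\big(\Phi g_i(\bar x)\big)=\Phi[F_t,g_i](\bar x)$. Integration by parts gives

$$
\mathcal L\dot\phi=\int_0^T\Phi\,[g_\phi,F_t](\bar x)\,dt ,\tag{6.1}
$$

which proves the first assertion.

Following Goh, define $y$ by $x(t)=e^{g_{\phi(t)}}(y(t))$. Then $y$ is Lipschitz, $y(0)=\hat x$ and $y(T)=x(T)$. The map $(\xi,y)\mapsto e^{g_\xi}(y)$ is $C^1$. By variation of constants, its derivative with respect to $\xi$ in the direction $\xi'$ is

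$$
De^{g_\xi}(y)\int_0^1(e^{\sigma g_\xi})^*g_{\xi'}(y)\,d\sigma .
$$

Therefore, almost everywhere,

$$
\dot y=(e^{g_\phi})^*(F_t+g_w)(y)+\int_0^1\Big((e^{g_\phi})^*g_{\dot\phi}-(e^{\sigma g_\phi})^*g_{\dot\phi}\Big)(y)\,d\sigma .
$$

By (3.2), this reads $\dot y=F_t(y)+P_t(y)$, where

$$
P_t=g_w+\int_0^1(e^{\sigma g_\phi})^*\Big([g_\phi,F_t]+[g_\phi,g_w]+\sigma[g_\phi,g_{\dot\phi}]\Big)d\sigma .
$$

Brackets of two of our fields are Lipschitz, and $\|[g_\xi,g_{\xi'}]\|_{\rm Lip}\le C|\xi\wedge\xi'|$. So (3.1) gives

$$
\|P_t\|_{\rm Lip}\le C\big(|\phi(t)|+|w(t)|\big).
$$

Put $\eta=\|\phi\|_1+\|w\|_1$. Gronwall's lemma yields $|y-\bar x|\le C\eta$. Since $DF_t$ is Lipschitz, uniformly in $t$,

$$
\frac d{dt}\big(\Phi\,(y-\bar x)\big)=\Phi P_t(\bar x)+O\big(\eta^2+\eta(|\phi|+|w|)\big).
$$

Integrating, we obtain

$$
x(T)-\bar x(T)=\int_0^T\Phi P_t(\bar x)\,dt+O(\eta^2).\tag{6.2}
$$

By (3.2) and Definition 2.1, the following identity holds exactly at $\bar x(t)$:

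$$
\int_0^1(e^{\sigma g_\phi})^*[g_\phi,F_t]\,d\sigma=(e^{g_\phi})^*F_t-F_t=[g_\phi,F_t]-\tfrac12|\phi|^2B_\phi .
$$

Estimating the other two terms of $P_t$ by (3.1), we find, again at $\bar x(t)$,

$$
P_t=g_w+[g_\phi,F_t]-\tfrac12|\phi|^2B_\phi+\tfrac12[g_\phi,g_{\dot\phi}]+O\big(|\phi\wedge w|+|\phi|\,|\phi\wedge\dot\phi|\big).
$$

Inserting this into (6.2) and using (6.1) gives (4.1). ∎
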